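# A Short Proof of the Asymptotic Optimality of the Yao–Tong Bandwidth Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Tong (1998) chose a local bandwidth for locally linear regression by fitting the first part of a series and predicting the rest. We give a short, self-contained proof of their main theorem. For stationary ρ-mixing data satisfying their regularity and mixing-rate conditions, the ratio of the selected to the optimal bandwidth tends to one in probability wherever the design density, the curvature and the conditional variance are non-zero. The dependence is handled by a variance bound and one elementary decoupling inequality. Like the original proof, ours uses the square integrability of the localizing weight. The original statement does not list this requirement, and we show that the statement is false for arbitrary weight densities.

*Some key words:* bandwidth; cross-validation; decoupling; locally linear regression; ρ-mixing.

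## 1 Introduction

The purpose of this paper is to give a simpler proof of Theorem 1 of Yao and Tong (1998).

The usual way to justify a cross-validatory bandwidth is to show that the criterion equals, uniformly in the bandwidth, a constant plus the asymptotic risk. This route was taken by Härdle and Marron (1985) for independent data and by Härdle and Vieu (1992) for time series. Vieu (1991) studied locally weighted criteria, and Xia and Li (2002) treated ordinary cross-validation for local polynomial fitting with mixing data. Yao and Tong follow the same route for their split-sample criterion, and so do we. Their proof, the only one of this theorem that we know, substitutes an expansion of the estimator into the criterion. This produces four multiple sums, which are to be controlled by moment calculations and covering arguments. One of the four is treated in detail (their Lemma 3).

For independent data there is an easier argument: condition on the training sample and regard the estimator as a fixed function (cf. Györfi *et al.* 2002, Ch. 7). Garnier *et al.* (2022) extend this to uniformly ergodic Markov chains and bounded losses, by discarding a few validation points and using a total variation bound. A ρ-mixing condition does not supply such a bound.

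Our substitute is Lemma 1 below. It compares the inner product of a past vector and a future vector with its value under independence, and it needs only second moments. We use it twice. It separates the validation sample from the training sample, with no expansion of the estimator. Applied to adjacent blocks of the training sample, it also evaluates the integrated squared error. None of the four multiple sums has to be estimated, and no mixed moment of four observations is calculated. Uniformity in the bandwidth comes from the fundamental theorem of calculus.

Several ingredients are borrowed. The Hilbert space covariance bound (3.1) is known (Bradley and Bryc 1985). Tensor squaring is a standard device, although we have not seen Lemma 1 stated. Integration by parts against an empirical distribution function goes back to Nadaraya (1965), and splitting a ρ-mixing sum into halves with a small gap is familiar from Ibragimov (1975). All the mixing inequalities that we use are proved here.

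§2 states the theorem and deduces it from an expansion of the criterion, which is proved in §3. §4 gives the counterexample for weights that are not square integrable. It is not needed for the proof.

## 2 The bandwidth selector

### 2.1 Locally linear regression

Let $\{(X_t,Y_t)\}$ be a strictly stationary sequence in $\mathbf R^2$, and let $p$ be the density of $X_1$. Put
$$f(z)=E(Y_1\mid X_1=z),\qquad \sigma^2(z)=\operatorname{Var}(Y_1\mid X_1=z),\qquad e_t=Y_t-f(X_t).$$
For a kernel $K$, write $K_j(u)=u^jK(u)$ and $\sigma_0^2=\int K_2$. With $u_t=(X_t-z)/h$, the locally linear estimator from the first $m$ observations is
$$\hat f_{m,h}(z)=(1,0)\,S^{-1}\frac1{mh}\sum_{t=1}^m\binom{K(u_t)}{K_1(u_t)}Y_t,\qquad S=\begin{pmatrix}s_0&s_1\\ s_1&s_2\end{pmatrix},\qquad s_j=\frac1{mh}\sum_{t=1}^mK_j(u_t).$$
It may be defined arbitrarily when $S$ is singular.

### 2.2 Bandwidth selection

Fix a point $x$ and constants $0<a_1<a_2$ and $0<\varepsilon_0<1/150$. Let $w$ be a probability density with bounded support, and let $W(z)=b^{-1}w\{(z-x)/b\}$, where $b\to0$ as the sample size $n\to\infty$. With $N=n-m$, let $\hat h_m(x)$ minimize
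$$CV(h)=\frac1N\sum_{t=m+1}^n\{Y_t-\hat f_{m,h}(X_t)\}^2W(X_t)\quad\text{over}\quad H_m=[a_1m^{-1/5-\varepsilon_0},\ a_2m^{-1/5+\varepsilon_0}].$$
The bandwidth for the full sample is $\hat h_n(x)=(m/n)^{1/5}\hat h_m(x)$. Its target is
$$h_n(x)=n^{-1/5}\left\{\frac{\sigma^2(x)\int K^2}{p(x)\sigma_0^4\ddot f(x)^2}\right\}^{1/5}.$$

### 2.3 Asymptotic optimality

**Theorem 1** (Yao and Tong 1998). *Let conditions (A1)–(A6) of §3 hold. Suppose that $m/n$ and $N/n$ have positive limits, that $b\to0$ with $b^{-1}=O(n^{\varepsilon_0/2})$, and that $\int w^2<\infty$. If $p(x)>0$, $\sigma^2(x)>0$ and $\ddot f(x)\ne0$, then $\hat h_n(x)/h_n(x)\to1$ in probability.*

**Remark 1.** We have written out three things that are tacit in the original statement. The condition $b\to0$ is the localization described after equation (2.10) of Yao and Tong. The conditions $\sigma^2(x)>0$ and $\ddot f(x)\neq0$ say that $0<h_n(x)<\infty$. Finally, $\int w^2<\infty$ is needed for the variance in their (4.7) to be finite, and §4 shows that it cannot simply be deleted.

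**Proof of Theorem 1.** Let
$$R(h)=\frac{h^4}4\sigma_0^4\ddot f(x)^2p(x)+\frac{\sigma^2(x)}{mh}\int K^2 .$$
Its minimizer is $h_m(x)$, which lies in $H_m$ for large $m$. By Theorem 2 below, $CV(h)$ is the sum of a term free of $h$ and $R(h)\{1+o_p(1)\}$, uniformly on $H_m$. Hence $R(\hat h_m(x))/R(h_m(x))\to1$ in probability. This ratio equals $(y^4+4/y)/5$ at $y=\hat h_m(x)/h_m(x)=\hat h_n(x)/h_n(x)$. That function of $y>0$ decreases strictly to $1$ at $y=1$ and then increases strictly. So $y\to1$ in probability. ∎

## 3 Asymptotic properties

Let $\mathcal F_i^j$ be the σ-field generated by the observations with indices from $i$ to $j$. Let $\rho_k$ be the supremum over $i$ of the maximal correlation between $\mathcal F_1^i$ and $\mathcal F_{i+k}^\infty$. The conditions of Yao and Tong are as follows.

- **(A1)** Both $p(z)$ and $E(Y_1^2\mid X_1=z)$ are continuously differentiable.
- **(A2)** $EY_1^8<\infty$. On $\{p>0\}$, $f$ is three times continuously differentiable and $\ddot f$ is bounded.
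- **(A3)** The distinct variables among $X_1,Y_1,X_k,Y_k$ have a joint density, bounded uniformly in $k$.
- **(A4)** $\sum_k\rho_k<\infty$.
- **(A5)** $K$ is a symmetric Lipschitz probability density with bounded support.
- **(A6)** Some sequence $d_n\to\infty$ satisfies $d_n=o(n^{1/5-4\varepsilon_0})$ and $\sum_{k=d_n}^n\rho_k=o(n^{-1/5-5\varepsilon_0})$.

Put $r(h)=h^4+(mh)^{-1}$, and note that $r(h)\ge m^{-4/5}$.

**Theorem 2.** *Under the conditions of Theorem 1, uniformly in $h\in H_m$,*
$$CV(h)=\frac1N\sum_{t=m+1}^ne_t^2W(X_t)+R(h)+o_p\{r(h)\}.$$

We first fix some conventions. After rescaling, we may assume that $K$ vanishes outside $[-1,1]$. Let $J$ be an interval of length $O(b)$ containing $x$ and the support of $W$. Let $J_0$ be a fixed compact neighbourhood of $x$ on which $p>0$. The functions $p,\sigma^2,f,\ddot f$ are continuous on $J_0$.

Throughout, $m$ is large, $z\in J$ and $h\in H_m$, so that $[z-2h,z+2h]\subset J_0$. All bounds and remainders are uniform in $z$ and $h$. The letters $C$ and $c$ denote positive constants. Since $\varepsilon_0<1/150$, we have $h\le h/b\le Cm^{-1/6}$.

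Write $D=h\,\partial/\partial h$. As $\int_{H_m}dh/h\asymp\log m$, an absolutely continuous function $G$ satisfies
$$\sup_{H_m}|G|\le\int_{H_m}(|G|+|DG|)\,\frac{dh}h .$$
This gives our tool for uniformity:

**(U)** If $E|G(h)|+E|DG(h)|\le Cm^{-c}$ on $H_m$, then $\sup_{H_m}|G|=o_p(1)$.

Next, let $U$ and $V$ be square-integrable random vectors in a separable real Hilbert space, measurable with respect to $\mathcal F_1^i$ and $\mathcal F_{i+k}^\infty$ respectively. Applying the definition of $\rho_k$ to each coordinate, and then the Cauchy–Schwarz inequality, gives
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le\rho_k\,(E\|U\|^2E\|V\|^2)^{1/2}.\tag{3.1}$$
By (A4), it follows that for $\xi_t=\xi(X_t,Y_t)$ and any finite index set $I$,
$$E\Big\|\sum_{t\in I}(\xi_t-E\xi_t)\Big\|^2\le C|I|\,E\|\xi_1\|^2.\tag{3.2}$$

**Lemma 1.** *Let $U,V$ be as in (3.1), and let $V^*$ be a copy of $V$ independent of $U$. Then*
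$$(E|\langle U,V\rangle|)^2\le4E\langle U,V^*\rangle^2+4\rho_k\,E\|U\|^2E\|V\|^2.$$

**Proof.** By homogeneity, assume $E\|U\|^2=E\|V\|^2=1$. Let $\phi(u)=u\otimes u/(1+\|u\|)$, an element of the Hilbert tensor square. Then $\|\phi(u)\|\le\|u\|$ and
$$\langle\phi(u),\phi(v)\rangle=\frac{\langle u,v\rangle^2}{(1+\|u\|)(1+\|v\|)}.$$
Since $E\{(1+\|U\|)(1+\|V\|)\}\le4$, the Cauchy–Schwarz inequality and (3.1) give
$$(E|\langle U,V\rangle|)^2\le4E\langle\phi(U),\phi(V)\rangle\le4E\langle\phi(U),\phi(V^*)\rangle+4\rho_k\le4E\langle U,V^*\rangle^2+4\rho_k.\qquad∎$$

Call a bounded Borel function vanishing outside $[-1,1]$ a *window*. The almost everywhere derivative of a Lipschitz window is taken to be a window. For a window $L$, put
$$Z_L(z)=(mh)^{-1/2}\sum_{t=1}^me_tL(u_t).$$
By (3.2), $EZ_L(z)^2\le C$.

**Lemma 2.** *There are events $\Omega_m\in\mathcal F_1^m$ with $P(\Omega_m)\to1$ such that $\Delta(z,h)=\{\hat f_{m,h}(z)-f(z)\}1_{\Omega_m}$ is Lipschitz in each variable and has the following properties.*

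*(i) On $\Omega_m$,*
$$\Delta=\tfrac12h^2\sigma_0^2\ddot f(x)+\frac{Z_K}{p(x)\sqrt{mh}}+o(1)\Big\{h^2+\frac{|Z_K|+|Z_{K_1}|}{\sqrt{mh}}\Big\}.$$

*(ii) $|\Delta|\le Cm^{-1/5+2\varepsilon_0}$ and $|\partial\Delta/\partial z|\le C/h$.*

*(iii) $E\Delta^2+E(D\Delta)^2\le Cr(h)$.*

**Proof.** For each of the choices $\zeta_t=1,\ e_t,\ |e_t|$, let
$$F(y)=\frac1m\sum_{t=1}^m\zeta_t1(X_t\le y)-E\{\zeta_11(X_1\le y)\}.$$
By (3.2), $E\int_{J_0}F^2\le C/m$. Let $\Omega_m$ be the event that all three integrals $\int_{J_0}F^2$ are at most $m^{-1+\varepsilon_0}$. Then $P(\Omega_m)\to1$, and we work on $\Omega_m$.

If $L$ is Lipschitz and supported in $[-2,2]$, integration by parts and the Cauchy–Schwarz inequality give
$$\Big|\frac1{mh}\sum_{t=1}^m\zeta_tL(u_t)-\frac1hE\{\zeta_1L(u_1)\}\Big|=\frac1{h^2}\Big|\int L'\Big(\frac{y-z}h\Big)F(y)\,dy\Big|\le Cm^{-1/5+2\varepsilon_0}.\tag{3.3}$$
Taking $L=K_j$, and then $L(u)=(2-|u|)_+$, we obtain
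$$S=p(x)\operatorname{diag}(1,\sigma_0^2)+o(1),\qquad\frac1{mh}\sum_{t=1}^m(1+|e_t|)1(|u_t|\le1)\le C.\tag{3.4}$$

The estimator reproduces linear functions. Hence $\Delta=(1,0)S^{-1}T$, where $T=(T_0,T_1)^\top$ and
$$T_j=\frac1{mh}\sum_{t=1}^mK_j(u_t)(e_t+q_t),\qquad q_t=f(X_t)-f(z)-\dot f(z)(X_t-z).$$
For $|u_t|\le1$, Taylor's theorem gives $q_t=\frac12h^2\{\ddot f(x)u_t^2+o(1)\}$. Therefore
$$T_0=\frac{Z_K}{\sqrt{mh}}+\tfrac12h^2\{\ddot f(x)p(x)\sigma_0^2+o(1)\},\qquad T_1=\frac{Z_{K_1}}{\sqrt{mh}}+O(h^2).$$
With (3.4), this proves (i). The first bound in (ii) then follows from (3.3) with $\zeta_t=e_t$.

Let $\partial$ stand for $D$ or $h\,\partial/\partial z$. Either operator takes $h^{-1}K_j(u_t)$ to $h^{-1}L(u_t)$ for a window $L$. So (3.4) gives $|\partial S|\le C$, and
$$|\partial\Delta|=|(1,0)S^{-1}\{\partial T-(\partial S)S^{-1}T\}|\le C(|T|+|\partial T|).$$
As $\partial q_t=O(h^2)$ for $|u_t|\le1$, the right side is bounded by (3.4). This completes (ii). Finally, $Dq_t=0$, so each entry of $T$ and $DT$ has the form $Z_L/\sqrt{mh}+O(h^2)$. This gives (iii). ∎

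**Lemma 3.** $\displaystyle\int\Delta(z,h)^2W(z)p(z)\,dz=R(h)+o_p\{r(h)\}$ *uniformly in $h\in H_m$.*

**Proof.** We work in the Hilbert space $L^2(W(z)\,dz)$, where $\|1\|=1$. Fix a window $L$ and put $\xi_t(z)=h^{-1/2}e_tL(u_t)$. Then $Z_L=m^{-1/2}\sum_{t\le m}\xi_t$, $E\xi_t=0$, $E\xi_t(z)^2\le C$, and
$$E\|\xi_1\|^2=\iint L^2(u)(\sigma^2p)(z+hu)W(z)\,du\,dz=\sigma^2(x)p(x)\int L^2+o(1).$$

*Step 1.* With $\theta=m^{-1/60}$, we show that for non-random $g$ and for $s\ne t$,
$$E\langle g,\xi_1\rangle^2\le C\theta\|g\|^2,\qquad E|\langle\xi_s,\xi_t\rangle|\le C\theta.\tag{3.5}$$
The function $\xi_1$ is supported on an interval of length $2h$. The integral of $W$ over such an interval is at most $(2h\int W^2)^{1/2}\le C(h/b)^{1/2}\le C\theta$. Thus $\langle g,\xi_1\rangle^2\le C\theta\int g^2\xi_1^2W$, and the first bound follows.

For the second, fix $z$ and let $A=h^{-1/5}$. By (A3), the event that $|u_s|,|u_t|\le1$ and $|Y_s|,|Y_t|\le A$ has probability at most $Ch^2A^2$. On this event $|\xi_s(z)\xi_t(z)|\le CA^2/h$. Also, $EY_1^8<\infty$ gives $E\{\xi_s(z)^21(|Y_s|>A)\}\le Ch^{-1}A^{-6}$. By the Cauchy–Schwarz inequality,
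$$E|\xi_s(z)\xi_t(z)|\le C(hA^4+h^{-1/2}A^{-3})\le Ch^{1/10}\le C\theta .$$
Integrating against $W$ proves (3.5).

*Step 2.* Let $U$ and $V$ be the sums of $\xi_t$ over two consecutive blocks of total length $k$. We show that
$$E|\langle U,V\rangle|\le Ck\theta^{1/5}.\tag{3.6}$$
If $k\le\theta^{-4/5}$, this is immediate from the second bound in (3.5). Otherwise, delete the first $\ell=\lceil\sqrt k\,\rceil$ terms of $V$, or all of them if there are fewer. By (3.2), this changes $E|\langle U,V\rangle|$ by at most $C(k\ell)^{1/2}\le Ck^{3/4}$.

For the shortened sum, (3.2) and (3.5) give $E\langle U,V^*\rangle^2\le Ck^2\theta$. The $\rho_j$ are non-increasing and summable, so $\rho_\ell\le C/\ell$. Lemma 1 now bounds the original $E|\langle U,V\rangle|$ by $Ck(\theta^{1/2}+k^{-1/4})$, which proves (3.6).

*Step 3.* Bisect $\{1,\dots,m\}$ repeatedly, down to single points. There are $O(\log m)$ levels, and each pair $s<t$ is separated exactly once. Hence (3.6) gives
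$$E\Big|\sum_{s<t\le m}\langle\xi_s,\xi_t\rangle\Big|\le Cm\theta^{1/5}\log m.$$
For the diagonal terms, $\|\xi_t\|^2\le Ce_t^2/h$, so (3.2) bounds the variance of $m^{-1}\sum_{t\le m}\|\xi_t\|^2$ by $C/(mh^2)\le Cm^{-1/2}$. Put $G_L=\|Z_L\|^2-E\|\xi_1\|^2$. These two estimates, together with (3.2) and (3.5) for $g=1$, show that every window satisfies
$$E|G_L|+E|\langle1,Z_L\rangle|\le Cm^{-c}.$$

If $L$ is Lipschitz, applying $D$ to $\xi_t$ replaces $L$ by the window $\tilde L(u)=-L(u)/2-uL'(u)$. By linearity and polarization,
$$D\langle1,Z_L\rangle=\langle1,Z_{\tilde L}\rangle,\qquad DG_L=\tfrac12(G_{L+\tilde L}-G_{L-\tilde L}).$$
So (U) applies. For $L=K$ and $L=K_1$, uniformly in $h$,
$$\|Z_L\|^2=\sigma^2(x)p(x)\int L^2+o_p(1),\qquad\langle1,Z_L\rangle=o_p(1).$$
The remainder in Lemma 2(i) therefore has norm $o_p\{r(h)^{1/2}\}$. Squaring the two main terms and using $2h^2/\sqrt{mh}\le r(h)$, we get $p(x)\|\Delta\|^2=R(h)+o_p\{r(h)\}$. Since $p(z)=p(x)+o(1)$ on $J$, the lemma follows. ∎

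**Lemma 4.** *Let $(g,\zeta_t)$ be either $(\Delta^2,W(X_t))$ or $(\Delta,e_tW(X_t))$. Define the signed measure*
$$\nu(B)=\frac1N\sum_{t=m+1}^n\big[\zeta_t1(X_t\in B)-E\{\zeta_11(X_1\in B)\}\big].$$
*Then $\int g(z,h)\,\nu(dz)=o_p\{r(h)\}$ uniformly in $h\in H_m$.*

**Proof.** As $\Delta$ is bounded, $g$ satisfies the bounds (ii) and (iii) of Lemma 2 in both cases. Also $E|\zeta_1|\le C$ and $E\zeta_1^2\le C/b$.

Let $d=\lfloor m^{2/5-8\varepsilon_0}\rfloor$. Condition (A6), with $m^2$ in place of $n$, gives $d_{m^2}=o(d)$ and $(d-d_{m^2})\rho_d=o(m^{-2/5-10\varepsilon_0})$. Thus
$$\rho_d=o(m^{-4/5-2\varepsilon_0}).\tag{3.7}$$
Delete the first $d$ summands of $\nu$, and call the result $\nu'$. The deleted part has total variation $O_p(d/m)$. By Lemma 2(ii), the integral changes by $O_p(m^{-4/5-6\varepsilon_0})=o_p\{r(h)\}$.

Partition $J$ into $k\le Cbm\log m$ intervals $B_j$ of length at most $(m\log m)^{-1}$, and choose points $z_j\in B_j$. Replace $g(z,h)$ by $g(z_j,h)$ on $B_j$. Since $\nu'$ has total variation $O_p(1)$, Lemma 2(ii) shows that the integral changes by $O_p\{(mh\log m)^{-1}\}=o_p\{r(h)\}$. Both changes are uniform in $h$.

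What remains is the Euclidean inner product $\langle U,V\rangle$, where $U_j=g(z_j,h)$ and $V_j=\nu'(B_j)$. The vector $U$ is $\mathcal F_1^m$-measurable. The vector $V$ is $\mathcal F_{m+d}^\infty$-measurable and does not depend on $h$. Write $r=r(h)$. Lemma 2(iii) and (3.2) give
$$E\|U\|^2\le Ckr,\qquad E\|V\|^2\le\frac C{mb},\qquad E\langle U,V^*\rangle^2\le\frac Cm\sum_jEU_j^2\;E\{\zeta_1^21(X_1\in B_j)\}\le\frac{Cr}{mb}.$$
By Lemma 1, (3.7) and the inequality $(mh)^{-1}\le r$,
$$(E|\langle U,V\rangle|)^2\le\frac{Cr}{mb}(1+k\rho_d)\le Cr^2\Big(\frac hb+hm\rho_d\log m\Big)\le Cr^2m^{-\varepsilon_0}\log m.$$
The same argument applies with $DU$ in place of $U$. Since $|Dr|\le4r$, we may apply (U) to $G=\langle U,V\rangle/r$, and the lemma follows. ∎

**Proof of Theorem 2.** Summing over the validation points with $X_t\in J$, put
$$M(h)=\frac1N\sum\Delta(X_t,h)^2W(X_t),\qquad\Gamma(h)=\frac1N\sum e_t\Delta(X_t,h)W(X_t).$$
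On $\Omega_m$,
$$CV(h)=\frac1N\sum_{t=m+1}^ne_t^2W(X_t)+M(h)-2\Gamma(h).\tag{3.8}$$
Lemma 4 gives $M(h)=\int\Delta^2Wp\,dz+o_p\{r(h)\}$. Because $E(e_1\mid X_1)=0$, it also gives $\Gamma(h)=o_p\{r(h)\}$. Lemma 3 finishes the proof. ∎

**Remark 2.** The proof shows that $M(h)=R(h)\{1+o_p(1)\}$ uniformly on $H_m$, and hence that $M(\hat h_m(x))/\inf_{H_m}M\to1$ in probability. Under the conditions of Theorem 1, this recovers Theorems 3(i) and 4 of Yao and Tong as well.

## 4 An example

We show that Theorem 1 fails for some densities $w$ with $\int w^2=\infty$. The reason is that a single heavily weighted validation point can then dominate the criterion.

**Example 1.** Let all the $X_t$ and $e_t$ be independent standard normal variables. Take $f(z)=z^2$, $x=0$, and $w(u)=u^{-9/10}/10$ for $0<u<1$. Choose $K$, $m$ and $b$ as in Theorem 1. Every hypothesis holds except $\int w^2<\infty$, which was not used in Lemma 2 or in (3.8). Put
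$$h_0=h_m(0),\qquad h_1=2h_0,\qquad\tau^2=\frac1{N^2}\sum_{t=m+1}^nW(X_t)^2.$$
The smallest positive validation regressor is $O_p(1/m)$, so $1/\tau=O_p(m^{1/10})$. By independence and Lemma 2(iii), $M(h_1)=O_p(h_0^4)=o_p(\tau h_0^2)$.

Suppose that $\hat h=\hat h_m(0)$ satisfies $\hat h/h_0\to1$ in probability. Given the validation regressors, $D\Gamma(h)$ has second moment at most $C\tau^2r(h)$, again by Lemma 2(iii). So for $0<\eta<1$, the oscillation of $\Gamma$ on $|\log(h/h_0)|\le\eta$ has conditional mean at most $C\eta\tau h_0^2$. It follows that $\Gamma(\hat h)-\Gamma(h_0)=o_p(\tau h_0^2)$. Moreover, (3.8) and $CV(\hat h)\le CV(h_1)$ give $2\{\Gamma(h_1)-\Gamma(\hat h)\}\le M(h_1)$. Therefore
$$\Gamma(h_1)-\Gamma(h_0)\le o_p(\tau h_0^2).\tag{4.1}$$

On the other hand, given everything except the validation errors, the left side of (4.1) is centred normal with variance
$$v^2=\frac1{N^2}\sum W(X_t)^2\{\Delta(X_t,h_1)-\Delta(X_t,h_0)\}^2.$$
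Reversing the signs of all the training errors preserves the law of the data, the event $\Omega_m$, and $\tau$. On $\Omega_m$, the average of $\Delta(z,h)$ over the two signs is $h^2\{\sigma_0^2+o(1)\}$, by the proof of Lemma 2. By the triangle inequality, at least one of the two signs gives $v\ge\sigma_0^2\tau h_0^2$.

This last inequality thus has probability at least $P(\Omega_m)/2$. Consequently $\Gamma(h_1)-\Gamma(h_0)\ge\sigma_0^2\tau h_0^2$ with probability bounded away from zero, contradicting (4.1). Hence $\hat h_n(0)/h_n(0)$ does not converge to one in probability.

## References

Bradley, R.C. and Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. *J. Multivariate Anal.*, **16**, 335–367.

Garnier, R., Langhendries, R. and Rynkiewicz, J. (2022). Hold-out estimates of prediction models for Markov processes. arXiv:2204.05587.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

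Härdle, W. and Marron, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.*, **13**, 1465–1481.

Härdle, W. and Vieu, P. (1992). Kernel regression smoothing of time series. *J. Time Series Anal.*, **13**, 209–232.

Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.*, **20**, 135–141.

Nadaraya, E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.*, **10**, 186–190.

Vieu, P. (1991). Nonparametric regression: optimal local bandwidth choice. *J. Roy. Statist. Soc.* B, **53**, 453–464.

Xia, Y. and Li, W.K. (2002). Asymptotic behavior of bandwidth selected by the cross-validation method for local polynomial fitting. *J. Multivariate Anal.*, **83**, 265–287.

Yao, Q. and Tong, H. (1998). Cross-validatory bandwidth selections for regression estimation based on dependent data. *J. Statist. Plann. Inference*, **68**, 387–415.
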